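\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Rint}{R_{\mathrm{int}}}
\newcommand{\Rproj}{R_{\mathrm{proj}}}
\newcommand{\Rcross}{R_{\mathrm{cross}}}
\newcommand{\Rdeim}{R_{\mathrm{DEIM}}}

\begin{document}

\begin{frontmatter}

\title{Sharpness of the Uniform Frequency-Alignment Bound for Adaptive Randomized Pivoting in the T-Product Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
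Tubal adaptive randomized pivoting (T-ARP) selects \(r\) slices of a third-order tensor that must serve all of its \(p\) Fourier frequencies. When the frequency-wise sampling distributions are aligned within a factor \(\eta\) at every step, Akdodshoev, Leplat and Ahmadi-Asl bounded its expected squared error ratio by \(\Gamma_r(\eta)=\prod_{s=1}^r(1+\eta/s)\). Sharpness was known only for \(\eta=1\). We prove that, with \(p\) unrestricted, this factor is the exact worst case for every \(r\) and every \(\eta\geq1\). Real tensors with all dimensions \(O(r^4/\varepsilon^2)\) reach \((1-\varepsilon)\Gamma_r(\eta)\), even with the exact T-SVD basis and orthogonal projection. The t-DEIM bound is also sharp, and so is the two-stage cross bound \(\Gamma_r(\eta)\Gamma_r(\theta)\) for \(\theta>1\). For fixed \(r\) and \(p\), we show that the worst case has order \(\eta^{\,r-\lfloor r/L\rfloor}\), where \(L=\lfloor p/2\rfloor+1\). Hence \(\Gamma_r(\eta)\) has the right order in \(\eta\) exactly when \(p\geq2r\). Finally, for every \(p\geq2\) and all large \(\eta\) and \(r\), the error ratio can be \(r^{\Omega(\log\eta)}\) with probability at least \(1-e^{-\sqrt r}\).
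\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The t-product~\cite{KM} turns a third-order tensor into a family of matrices, one for each Fourier frequency. The tensor singular value decomposition (T-SVD) treats these matrices separately. An approximation built from actual slices of the tensor~\cite{TM} cannot do so, because one index set has to work for the whole family.

For a single matrix, the Adaptive Randomized Pivoting (ARP) method of Cortinovis and Kressner~\cite{CK} selects \(r\) columns and loses a factor \(r+1\) in expected squared error. Epperly~\cite{Epp} identified its output with volume sampling, and no selection rule has a better worst-case factor~\cite{DRVW}. Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA} extended ARP to common slice selection. Their method, T-ARP, samples from the average of the frequency-wise ARP distributions. If this average never exceeds \(\eta\) times any of those distributions, their bound is
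\begin{equation}
\label{eq:Gamma}
\Gamma_r(\eta)=\prod_{s=1}^r\Bigl(1+\frac{\eta}{s}\Bigr).
\end{equation}
It has order \(r^\eta\) for fixed \(\eta\) and order \(\eta^r\) for fixed \(r\).

There are reasons to suspect that~\eqref{eq:Gamma} is pessimistic. In the misaligned example of~\cite{ALA}, the expected error ratio is \(4.045\), close to \(r+1=4\), while the bound with step-dependent constants is \(7.994\). Related algorithms also tolerate inexact probabilities. Under the same one-sided inequality, the convergence bounds of Divan and Gilles~\cite{DG} for randomly pivoted factorizations lose a single factor \(\eta\), and \(k\)-means++ keeps its order of approximation under small multiplicative noise~\cite{GOR}. Lower bounds in such models, as in~\cite{Shah}, may let an adversary set the probabilities. For T-ARP, the probabilities must come from fixed subspaces, and alignment must hold at every frequency after every possible history. Obstructions to common column selection are known~\cite{MOT}, but they do not impose this condition.

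We obtain the following results, all with one alignment constant for all steps.
\begin{itemize}
\item For every \(r\geq1\) and \(\eta\geq1\), the factor \(\Gamma_r(\eta)\) is the exact supremum over all tensor sizes. This holds for interpolation, for orthogonal projection with the exact T-SVD basis, and for the tensor Discrete Empirical Interpolation Method, t-DEIM (Theorem~\ref{thm:sharp}).
\item For \(\eta\geq1\) and \(\theta>1\), the factor \(\Gamma_r(\eta)\Gamma_r(\theta)\) for two-stage tensor cross approximation is exact in the same sense (Theorem~\ref{thm:cross}).
\item For fixed \(r\) and a fixed number \(p\) of frequencies, the worst case has order \(\eta^{\,r-\lfloor r/L\rfloor}\), where \(L=\lfloor p/2\rfloor+1\) (Theorem~\ref{thm:fixed}). For three color channels, this replaces \(\eta^r\) by \(\eta^{\lceil r/2\rceil}\).
\item For \(p\geq2\) and large \(\eta\) and \(r\), the error ratio can be \(r^{\Omega(\log\eta)}\) with high probability, on a tensor for which some common index set has ratio at most \(2\) (Theorem~\ref{thm:whp}).
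\end{itemize}

The lower bounds concern randomized T-ARP. They are not lower bounds for all slice-selection rules, and we do not claim sharpness for every sequence of step-dependent constants.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tarp} recalls T-ARP and its known bounds. Section~\ref{sec:main} contains the constructions and proofs. Section~\ref{sec:example} works through the case \(r=2\), and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

For \(\cX\in\R^{n'\times n\times p}\), let \(X_0,\ldots,X_{p-1}\) be the frontal slices of its unnormalized discrete Fourier transform along the third mode. Frequencies are read modulo \(p\). A family of matrices arises from a real tensor exactly when \(X_{-\ell}\) is the complex conjugate of \(X_\ell\) for all \(\ell\). In particular, \(X_0\) is real, and there are \(L=\lfloor p/2\rfloor+1\) classes \(\{\ell,-\ell\}\).

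The t-product \(*\), transpose, inverse and pseudoinverse act on each Fourier slice as the matrix product, conjugate transpose, inverse and pseudoinverse~\cite{KM,ALA}. Parseval's identity reads \(\|\cX\|_F^2=p^{-1}\sum_\ell\|X_\ell\|_F^2\). A bar always denotes an average over the \(p\) frequencies. We abbreviate \(S\cup\{j\}\) and \(S\setminus\{j\}\) to \(S+j\) and \(S-j\).

\begin{definition}[Basis]
A \emph{basis} is a tensor \(\cV\in\R^{n\times r\times p}\) with \(V_\ell^HV_\ell=I_r\) for all \(\ell\). It is a \emph{leading basis} of \(\cX\) if each \(V_\ell\) consists of \(r\) leading right singular vectors of \(X_\ell\). It is in \emph{general position} if every \(r\times r\) minor of every \(V_\ell\) is nonzero.
\end{definition}

For a leading basis, \(\cX*\cV*\cV^\top\) is a truncated T-SVD, and hence a best approximation of tubal rank \(r\).

For a set \(S\) of rows, put
\[
f_\ell(S)=\det\bigl(V_\ell(S,:)V_\ell(S,:)^H\bigr),\qquad f_\ell(\emptyset)=1.
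\]
Let \(a_\ell(j\mid S)\) be the squared distance from row \(j\) of \(V_\ell\) to the span of the rows in \(S\). Both quantities depend only on the range of \(V_\ell\), and they agree at conjugate frequencies. If \(f_\ell(S)>0\) and \(j\notin S\), then
\begin{equation}
\label{eq:basic}
a_\ell(j\mid S)=\frac{f_\ell(S+j)}{f_\ell(S)},
\qquad
\sum_{i=1}^n a_\ell(i\mid S)=r-|S|.
\end{equation}
If \(|J|=r\) and \(f_\ell(J)>0\), Cramer's rule for the Gram matrix shows that the column of \(V_\ell(J,:)^{-1}\) associated with \(x\in J\) has squared norm
\begin{equation}
\label{eq:cramer}
\frac{f_\ell(J-x)}{f_\ell(J)}=\frac1{a_\ell(x\mid J-x)}.
\end{equation}

\section{Tubal Adaptive Randomized Pivoting (T-ARP)}
\label{sec:tarp}

T-ARP starts from \(J_0=\emptyset\). At step \(k=1,\ldots,r\), it draws \(j_k\) with probability proportional to \(\bar a(j_k\mid J_{k-1})\) and sets \(J_k=J_{k-1}+j_k\). The output is \(J=J_r\). This description follows from~\cite[Lemma~4.2]{ALA} and Parseval's identity. A set is \emph{reachable} if it equals some \(J_k\) with positive probability.

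\begin{definition}[Alignment]
A basis is \emph{\(\eta\)-aligned} if
\[
\bar a(j\mid S)\leq\eta\,a_\ell(j\mid S)
\]
for all \(j\), all \(\ell\), and all reachable \(S\) with \(|S|<r\). The least such \(\eta\) is denoted by \(\eta(\cV)\).
\end{definition}

This is~\cite[Assumption~4.8]{ALA} with \(\eta_1=\cdots=\eta_r=\eta\). It includes the rank-growth condition stated there, since a row that can be selected has \(a_\ell(j\mid S)>0\) at every frequency. For an aligned basis, \(S\) is reachable exactly when \(f_\ell(S)>0\) for all \(\ell\), so subsets of reachable sets are reachable. By~\eqref{eq:basic},
\begin{equation}
\label{eq:path}
\Prob(j_1,\ldots,j_r)=\frac1{r!}\prod_{k=1}^r\bar a(j_k\mid J_{k-1}).
\end{equation}

Let \(\cC=\cX(:,J,:)\), and let \(\cQ_J\) be the orthonormal factor of a thin T-QR decomposition of \(\cC\). The two-stage method obtains \(I\) by applying T-ARP to \(\cQ_J\). With \(e=\|\cX-\cX*\cV*\cV^\top\|_F^2>0\), define the error ratios
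\begin{align*}
\Rint(J)&=\|\cX-\cC*\cV(J,:,:)^{-\top}*\cV^\top\|_F^2/e,\\
\Rproj(J)&=\|\cX-\cC*\cC^\dagger*\cX\|_F^2/e,\\
\Rcross(I,J)&=\|\cX-\cC*\cX(I,J,:)^{-1}*\cX(I,:,:)\|_F^2/e.
\end{align*}
We always have \(\Rproj\leq\Rint\). For \(\cF\in\R^{n\times1\times p}\), put
\[
\Rdeim(J)=\frac{\|\cF-\cV*\cV(J,:,:)^{-1}*\cF(J,:,:)\|_F^2}{\|\cF-\cV*\cV^\top*\cF\|_F^2}.
\]

\begin{theorem}[{\cite[Theorems~4.9 and~4.13, Corollaries~4.11 and~4.14]{ALA}}]
\label{thm:known}
If \(\cV\) is \(\eta\)-aligned, then \(\E\Rint\), \(\E\Rproj\) and \(\E\Rdeim\) are at most \(\Gamma_r(\eta)\). If, in addition, \(\cQ_J\) is \(\theta\)-aligned for every reachable \(J\) and \(\cX(I,J,:)\) is invertible almost surely, then \(\E\Rcross\leq\Gamma_r(\eta)\Gamma_r(\theta)\).
\end{theorem}

\section{The worst case of T-ARP under frequency alignment}
\label{sec:main}

We first reduce all four error ratios to the interpolation of one vector. We then introduce a family of bases whose sampling probabilities can be computed, to leading order, after every history.

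\subsection{Reduction to one residual vector}

A \emph{test vector} for \(\cV\) is a unit vector \(u\in\R^n\) with \(V_0^Tu=0\). When \(V_0(J,:)\) is invertible, write
\[
u_J=u-V_0V_0(J,:)^{-1}u(J).
\]
This vector vanishes on \(J\) and satisfies \(u^Tu_J=1\). In particular, \(\|u_J\|_2\geq1\).

\begin{lemma}[From test vectors to tensors]
\label{lem:lift}
Let \(\cV\in\R^{n\times r\times p}\) and \(\cU\in\R^{n'\times r\times p}\) be bases with test vectors \(u\) and \(y\). For \(0<\sigma<1\), define real tensors \(\cX\) and \(\cF\) by
\[
X_0=U_0V_0^T+\sigma yu^T,\quad F_0=u,
\qquad
X_\ell=U_\ell V_\ell^H,\quad F_\ell=0\quad(\ell\neq0).
\]
Then \(\cV\) is a leading basis of \(\cX\). If all \(V_\ell(J,:)\) are invertible, then
\[
\Rint(J)=\Rdeim(J)=\lim_{\sigma\to0}\Rproj(J)=\|u_J\|_2^2,
\]
and the ranges of the Fourier slices of \(\cQ_J\) converge to those of \(\cU\). If all \(U_\ell(I,:)\) are also invertible, then \(\cX(I,J,:)\) is invertible for small \(\sigma\), and
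\[
\lim_{\sigma\to0}\Rcross(I,J)=\|y_I\|_2^2\,\|u_J\|_2^2,
\qquad y_I=y-U_0U_0(I,:)^{-1}y(I).
\]
\end{lemma}

\begin{proof}
The matrix \(X_0\) has \(r\) singular values equal to \(1\) and one equal to \(\sigma\). Thus \(\cV\) is a leading basis and \(e=\sigma^2/p\). The formula for \(\Rdeim\) follows from its definition. Put \(C=U_0+\sigma y\,(V_0(J,:)^{-1}u(J))^T\). Then
\[
X_0=CV_0^T+\sigma yu_J^T,
\qquad
X_0(:,J)=CV_0(J,:)^T.
\]
Hence the interpolation residual at frequency \(0\) is \(\sigma yu_J^T\), and \(X_0(:,J)\) has the same range as \(C\).

The other two approximations have the form \(PX_0\), with \(P=CC^\dagger\) or \(Pv=C\,C(I,:)^{-1}v(I)\). Here \(C(I,:)\) is invertible for small \(\sigma\) because \(C\to U_0\). In both cases \(PC=C\), so the residual is \(\sigma(y-Py)u_J^T\). As \(\sigma\to0\), the vector \(y-Py\) tends to \(y\) in the first case and to \(y_I\) in the second.

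At the other frequencies, the same argument with \(\sigma=0\) gives zero residuals. Parseval's identity completes the proof.
\end{proof}

\begin{lemma}[A test vector attached to one row]
\label{lem:spike}
Suppose that \(a_0(1\mid\emptyset)<1\), and let \(u\) be the normalization of \(e_1-V_0V_0^Te_1\), where \(e_1\) is the first coordinate vector. If \(|J|=r\), \(1\in J\) and \(f_0(J)>0\), then
\[
f_0(J)\|u_J\|_2^2\geq f_0(J-1)-f_0(J).
\]
\end{lemma}

\begin{proof}
Let \(v=V_0V_0(J,:)^{-1}e_1(J)\). Interpolation is exact on the range of \(V_0\), so
\[
u_J=\frac{e_1-v}{\sqrt{1-a_0(1\mid\emptyset)}}.
\]
Since \(v(1)=1\), we have \(\|e_1-v\|_2^2=\|v\|_2^2-1\). By~\eqref{eq:cramer}, \(\|v\|_2^2=f_0(J-1)/f_0(J)\).
\end{proof}

\subsection{Graded bases}

Graded matrices are a classical source of difficult inputs for pivoting~\cite{Kahan}. We choose a grading for which every minor has a single dominant term.

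Fix \(N\geq1\) and let \(n=rN+1\). Each row \(j\) has a \emph{level} \(\lambda(j)\in\{0,\ldots,r\}\). Row \(1\) has level \(0\), the next \(N\) rows have level \(1\), and so on. For a column \(c\in\{1,\ldots,r\}\), define the cost and weight
\[
\rho_j(c)=(c-\lambda(j))\bmod(r+1)\in\{0,\ldots,r\},
\qquad
w_j=(r+1)^{n-j}.
\]
The costs in a row are distinct, and the cost is zero only for \(c=\lambda(j)\).

The construction has positive parameters \(\beta_\ell(j)\) and \(\tau_\ell(j)\), which are equal at conjugate frequencies. We require that \(\beta_\ell\) sum to one on each level, that \(\beta_0\) be uniform on each level, and that \(\tau_0\equiv1\). For \(t>0\), set
\begin{equation}
\label{eq:B}
B_\ell(j,c)=
\begin{cases}
\sqrt{\beta_\ell(j)}, & c=\lambda(j),\\[2pt]
\sqrt{\beta_\ell(j)\tau_\ell(j)}\;t^{\,w_j\rho_j(c)}, & c\neq\lambda(j).
\end{cases}
\end{equation}
All limits in this subsection are taken as \(t\to0\), with the other parameters fixed. We have \(B_\ell^TB_\ell\to I_r\). For small \(t\), the matrices \(V_\ell=B_\ell(B_\ell^TB_\ell)^{-1/2}\) are therefore the Fourier slices of a basis, which we call \emph{graded}.

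Given \(S\) with \(|S|\leq r\), visit its rows in increasing order and give each one its cheapest free column. Denote this assignment by \(\pi_S\), and put
\[
z(S)=\sum_{j\in S}w_j\rho_j(\pi_S(j)),
\qquad
D(S)=\{j\in S:\pi_S(j)\neq\lambda(j)\}.
\]
The rows in \(D(S)\) are \emph{displaced}. Row \(1\) is displaced whenever it is present. The assignment rule is known as serial dictatorship~\cite{AS} and also underlies ordered hashing~\cite{AK}. Part~(ii) below is its standard monotonicity property.

\begin{lemma}[Minors of a graded basis]
\label{lem:minors}
The following statements hold.
\begin{enumerate}
\item[(i)] If \(|S|\leq r\), then
\[
f_\ell(S)=(1+o(1))\,t^{2z(S)}\prod_{i\in S}\beta_\ell(i)\prod_{i\in D(S)}\tau_\ell(i).
\]
\item[(ii)] If \(|S|<r\) and \(j\notin S\), then \(D(S)\subseteq D(S+j)\).
\item[(iii)] Suppose that \(|S|\leq r\) and the rows of \(S\) have distinct levels. Let \(m(S)\) be the smallest missing level. Then \(D(S)=\{i\in S:\lambda(i)<m(S)\}\).
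\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider another injection of \(S\) into the columns, and let \(j\) be the first row where it differs from \(\pi_S\). Its weighted cost at \(j\) is larger by at least \(w_j\). On later rows it saves at most \(r\sum_{i>j}w_i=w_j-1\). Thus \(\pi_S\) is the unique injection of least weighted cost. The Cauchy--Binet and Leibniz formulas now give the stated expression for \(\det(B_\ell(S,:)B_\ell(S,:)^T)\).

The ratio of \(f_\ell(S)\) to this determinant lies between the \(|S|\)-th powers of the extreme eigenvalues of \((B_\ell^TB_\ell)^{-1}\). It therefore tends to one.

(ii) Run the rule on \(S\) and on \(S+j\) in parallel, with sets of free columns \(F\) and \(F'\). We claim that \(F'\subseteq F\) throughout. Serving \(j\) only shrinks \(F'\). Suppose a row of \(S\) takes \(c\) from \(F\). If \(c\in F'\), the row also takes \(c\) from \(F'\). If \(c\notin F'\), deleting \(c\) from \(F\) preserves the inclusion. This proves the claim. A row \(i\) is displaced exactly when \(\lambda(i)\) is not a free column at its turn, so (ii) follows.

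(iii) The rows of levels \(0,\ldots,m(S)-1\) take columns \(1,\ldots,m(S)\) in turn. Every remaining row \(i\) has \(\lambda(i)>m(S)\) and takes column \(\lambda(i)\).
\end{proof}

By part~(i), a graded basis is in general position for small \(t\). Put \(b_\ell(j)=\beta_\ell(j)/\beta_0(j)\). For \(|S|<r\) and \(j\notin S\), parts~(i) and~(ii) give
\begin{equation}
\label{eq:profile}
\frac{a_\ell(j\mid S)}{a_0(j\mid S)}
\longrightarrow
\phi_\ell(j\mid S):=b_\ell(j)\prod_{i\in D(S+j)\setminus D(S)}\tau_\ell(i).
\end{equation}
Because of~(ii), no \(\tau_\ell(i)\) appears in a denominator. This is what allows us to check alignment after all histories.

Call a sequence \((j_1,\ldots,j_r)\) \emph{transversal} if its levels are distinct. Step \(k\) of such a sequence is \emph{critical} if \(\lambda(j_k)=m(J_{k-1})\). Let \(h\) be the number of critical steps. When \(s\) steps remain, there are \(s+1\) unused levels, each of \(\beta_0\)-mass one, and exactly one of them gives a critical step. Consequently, for every \(\gamma>0\),
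\begin{equation}
\label{eq:count}
\frac1{r!}\sum_{\text{transversal}}\gamma^{h}\prod_{k=1}^r\beta_0(j_k)
=\frac1{r!}\prod_{s=1}^r(s+\gamma)=\Gamma_r(\gamma).
\end{equation}

\begin{lemma}[Alignment and error of a graded basis]
\label{lem:graded}
Let \(\cV\) be graded, and let \(u\) be the test vector of Lemma~\ref{lem:spike}. Then
\[
\lim_{t\to0}\eta(\cV)=\max_{\ell,\ |S|<r,\ j\notin S}\frac{\bar\phi(j\mid S)}{\phi_\ell(j\mid S)}
\]
and
\[
\liminf_{t\to0}\E\|u_J\|_2^2\geq
\Sigma:=\frac1{r!}\sum_{\textup{transversal}}\ \prod_{k=1}^r\beta_0(j_k)\,\bar\phi(j_k\mid J_{k-1}).
\]
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:profile}, since the maximum is over a finite set. The vector \(u\) is defined for small \(t\) because row \(1\) tends to zero. By~\eqref{eq:basic}, \eqref{eq:path} and~\eqref{eq:profile},
\[
\Prob(j_1,\ldots,j_r)=\frac{1+o(1)}{r!}\,f_0(J)\prod_{k=1}^r\bar\phi(j_k\mid J_{k-1}).
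\]
It remains to show that \(\liminf f_0(J)\|u_J\|_2^2\geq\prod_{j\in J}\beta_0(j)\) for each transversal sequence.

If \(1\notin J\), no row is displaced, so \(f_0(J)\) tends to this product, and \(\|u_J\|_2\geq1\). If \(1\in J\), then \(f_0(J)\to0\). In that case \(f_0(J-1)\) tends to the product, because \(J-1\) has no displaced row and \(\beta_0(1)=1\). Lemma~\ref{lem:spike} gives the claim.
\end{proof}

\subsection{Sharpness of the alignment factor}

In view of~\eqref{eq:count}, we want every critical step to have \(\bar\phi\approx\eta\). The difficulty is that one step can displace many rows selected earlier, and their factors in~\eqref{eq:profile} must not accumulate. We give each row \(j\) its own pair of frequencies, at which \(\tau_\ell(j)\) is raised. For \(j\geq2\), we also make \(b_\ell(j)\) large there. The factor \(\tau_\ell(j)\) then affects the average noticeably only when it is multiplied by \(b_\ell(j)\), that is, when \(j\) itself is being selected.

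\begin{theorem}[Exact worst case of T-ARP]
\label{thm:sharp}
Let \(r\geq1\), \(\eta\geq1\) and \(0<\varepsilon<1\). Put
\[
n=r\lceil9r^3/\varepsilon^2\rceil+1,\qquad p=2n+1.
\]
There are an \(\eta\)-aligned basis \(\cV\in\R^{n\times r\times p}\) in general position and a test vector \(u\) such that
\begin{equation}
\label{eq:sharp}
\E\|u_J\|_2^2>(1-\varepsilon)\Gamma_r(\eta).
\end{equation}
Moreover, \(\|V_\ell-V_0\|_F^2\leq\varepsilon\) for all \(\ell\), and \(\eta(\cV)<\eta\) if \(\eta>1\).

Consequently, there are \(\cX\in\R^{n\times n\times p}\) with leading basis \(\cV\), and \(\cF\in\R^{n\times1\times p}\), for which each of \(\E\Rint\), \(\E\Rproj\) and \(\E\Rdeim\) exceeds \((1-\varepsilon)\Gamma_r(\eta)\).
\end{theorem}

\begin{proof}
Set
\[
\alpha=\frac{\varepsilon}{3r},\qquad
N=\lceil r/\alpha^2\rceil,\qquad
\gamma=\eta\,\frac{1-\alpha}{1+\alpha}.
\]
Since \(\gamma\geq(1-2\alpha)\eta\),
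\begin{equation}
\label{eq:slack}
\Gamma_r(\gamma)\geq(1-2\alpha)^r\Gamma_r(\eta)\geq(1-2\varepsilon/3)\,\Gamma_r(\eta).
\end{equation}
If \(\gamma\leq1\), take the graded basis with \(\beta_\ell=\beta_0\) and \(\tau_\ell\equiv1\). Its slices coincide, so \(\eta(\cV)=1\), and \(\Sigma=\Gamma_r(1)\geq\Gamma_r(\gamma)\). Lemma~\ref{lem:graded} then gives~\eqref{eq:sharp} for small \(t\). Assume from now on that \(\gamma>1\).

For \(i=1,\ldots,n\), attach the frequencies \(\pm i\) to row \(i\). Define
\[
\beta_{\pm i}(j)=
\begin{cases}
(1-\alpha)\beta_0(j)+\alpha\,\mathbf 1_{\{j=i\}}, & \lambda(j)=\lambda(i),\\
\beta_0(j), & \lambda(j)\neq\lambda(i),
\end{cases}
\]
and
\[
\tau_{\pm i}(j)=1+\frac{p(\gamma-1)}{2\,b_i(i)}\,\mathbf 1_{\{j=i\}}.
\]
Each \(\beta_\ell\) sums to one on each level. The definitions also give
\begin{equation}
\label{eq:bfacts}
\begin{gathered}
\sum_{i=1}^n b_i(j)=n,\qquad b_i(j)\geq1-\alpha,\\
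b_i(j)\leq1\quad(i\neq j),\qquad
b_i(i)=1-\alpha+\alpha N\geq\frac r\alpha\quad(i\geq2).
\end{gathered}
\end{equation}

Fix any \(S\) with \(|S|<r\) and any \(j\notin S\), and let \(\Delta=D(S+j)\setminus D(S)\). We have \(\phi_0(j\mid S)=1\) and
\[
\phi_{\pm i}(j\mid S)=b_i(j)\Bigl(1+\frac{p(\gamma-1)}{2\,b_i(i)}\,\mathbf 1_{\{i\in\Delta\}}\Bigr)\geq1-\alpha.
\]
Averaging over the \(p=2n+1\) frequencies yields
\begin{equation}
\label{eq:average}
\bar\phi(j\mid S)=1+(\gamma-1)\sum_{i\in\Delta}\frac{b_i(j)}{b_i(i)}.
\end{equation}

We first check alignment. The term \(i=j\), if present, equals one. Every other \(i\in\Delta\) belongs to \(S\setminus D(S)\), so \(i\neq1\), and its term is at most \(\alpha/r\) by~\eqref{eq:bfacts}. There are fewer than \(r\) such terms. Hence, for every \(\ell\),
\[
\bar\phi(j\mid S)\leq\gamma+(\gamma-1)\alpha<\gamma(1+\alpha)=\eta(1-\alpha)\leq\eta\,\phi_\ell(j\mid S).
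\]
By Lemma~\ref{lem:graded}, \(\eta(\cV)<\eta\) for small \(t\).

We next bound the error. By~\eqref{eq:average}, \(\bar\phi\geq1\) at every step. At a critical step of a transversal sequence, the new row is displaced by Lemma~\ref{lem:minors}(iii). Thus \(j\in\Delta\) and \(\bar\phi\geq\gamma\). Identity~\eqref{eq:count} gives \(\Sigma\geq\Gamma_r(\gamma)\). Together with~\eqref{eq:slack} and Lemma~\ref{lem:graded}, this proves~\eqref{eq:sharp} for small \(t\). We also have
\[
\lim_{t\to0}\|V_\ell-V_0\|_F^2
=\sum_j\Bigl(\sqrt{\beta_\ell(j)}-\sqrt{\beta_0(j)}\Bigr)^2
\leq\sum_j|\beta_\ell(j)-\beta_0(j)|\leq2\alpha<\varepsilon.
\]

Finally, in either case for \(\gamma\), fix a sufficiently small \(t\) and apply Lemma~\ref{lem:lift} with \(\cU=\cV\) and \(y=u\). The law of \(J\) has finite support and does not depend on \(\sigma\), so a sufficiently small \(\sigma\) gives the last assertion.
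\end{proof}

Theorems~\ref{thm:known} and~\ref{thm:sharp} identify \(\Gamma_r(\eta)\) as the supremum of each of the three expected ratios. The supremum is unchanged if the Fourier slices of the basis are required to lie within any prescribed positive distance of one another.

Because the example is in general position, its alignment survives small perturbations. It can therefore serve as the second stage of a cross approximation.

\begin{theorem}[Exact worst case of two-stage cross approximation]
\label{thm:cross}
Let \(r\geq1\), \(\eta\geq1\), \(\theta>1\) and \(0<\varepsilon<1\). There is a real tensor \(\cX\), with all dimensions \(O(r^4/\varepsilon^2)\), that has an \(\eta\)-aligned leading basis and the following properties. For all sets \(I,J\) of size \(r\), the basis \(\cQ_J\) is \(\theta\)-aligned and \(\cX(I,J,:)\) is invertible. Moreover,
\[
\E\Rcross>(1-\varepsilon)\,\Gamma_r(\eta)\Gamma_r(\theta).
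\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sharp} with accuracy \(\varepsilon/2\), once for \(\eta\) and once for \(\theta\). This gives pairs \((\cV,u)\) and \((\cU,y)\) of the same size, both in general position, with \(\eta(\cU)<\theta\). Form \(\cX\) as in Lemma~\ref{lem:lift}.

For every \(J\), the Fourier ranges of \(\cQ_J\) converge to those of \(\cU\) as \(\sigma\to0\). Near a basis in general position, the alignment constant and the probabilities~\eqref{eq:path} are continuous functions of these ranges, by~\eqref{eq:basic}. There are finitely many pairs \((I,J)\). Thus, for small \(\sigma\), all \(\cQ_J\) are \(\theta\)-aligned and all intersections are invertible.

The conditional law of \(I\) given \(J\) converges to the T-ARP law for \(\cU\), which does not depend on \(J\). Taking the expectation of \(\|y_I\|_2^2\) under this law, we obtain
\[
\lim_{\sigma\to0}\E\Rcross=\E\|y_I\|_2^2\;\E\|u_J\|_2^2
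>(1-\varepsilon/2)^2\,\Gamma_r(\theta)\Gamma_r(\eta).
\]
A sufficiently small \(\sigma\) proves the claim.
\end{proof}

\subsection{A fixed number of frequencies}

The preceding examples use many frequencies. To measure the effect of fixing \(p\), let \(W_{r,p}(\eta)\) be the supremum of \(\E\Rint\) over all \(n\) and \(n'\), all \(\eta\)-aligned bases in \(\R^{n\times r\times p}\), and all \(\cX\in\R^{n'\times n\times p}\) with \(e>0\).

The upper bound below sums products of pivots along paths, as in~\cite{DG}. The additional step is to compare each product with its most frequent frequency.

\begin{theorem}[Exact degree in the alignment constant]
\label{thm:fixed}
Let \(r,p\geq1\), \(L=\lfloor p/2\rfloor+1\) and \(d=r-\lfloor r/L\rfloor\). For every \(\eta>1\),
\begin{equation}
\label{eq:degree}
\frac{\eta^d}{p^r\,r!}\leq W_{r,p}(\eta)\leq1+r^2(p\eta)^d.
\end{equation}
In addition,
\begin{equation}
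\label{eq:fixedgrowth}
W_{r,p}(\eta)\geq\Gamma_r\Bigl(\frac{\eta^{1-1/L}}{Lp}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix a frequency \(\nu\) and put \(Y=X_\nu-X_\nu V_\nu V_\nu^H\). The interpolation residual at this frequency is \(Y-Y(:,J)V_\nu(J,:)^{-H}V_\nu^H\). Its two terms are orthogonal. By~\eqref{eq:cramer} and the Cauchy--Schwarz inequality, its squared norm is at most
\begin{equation}
\label{eq:cs}
\|Y\|_F^2+r\sum_{x\in J}\frac{\|Y(:,x)\|_2^2}{a_\nu(x\mid J-x)}.
\end{equation}
Fix \(x\) and expand each average in~\eqref{eq:path}. This gives
\[
\E\frac{\mathbf 1_{\{x\in J\}}}{a_\nu(x\mid J-x)}
=\frac1{p^r}\sum_{\ell_1,\ldots,\ell_r}\frac1{r!}
\sum_{(j_1,\ldots,j_r)}
\frac{\prod_{k=1}^r a_{\ell_k}(j_k\mid J_{k-1})}{a_\nu(x\mid J-x)},
\]
where the inner sum is over sequences of positive probability that contain \(x\), and the quotient on the left is zero when \(x\notin J\).

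Fix \(\ell_1,\ldots,\ell_r\). Some class \(\{\mu,-\mu\}\) contains at least \(\lfloor r/L\rfloor+1\) of the \(r+1\) entries \(\ell_1,\ldots,\ell_r,\nu\). At most \(d\) entries lie outside it. On reachable sets, any two frequencies satisfy \(a_\ell\leq p\bar a\leq p\eta\,a_{\ell'}\). Replacing all entries by \(\mu\) therefore bounds the summand by
\[
(p\eta)^d\frac{f_\mu(J)}{a_\mu(x\mid J-x)}=(p\eta)^df_\mu(J-x).
\]
Each set \(J\) has \(r!\) orderings. Moreover, \(\sum_{|S|=r-1}f_\mu(S)=r\), since this is the sum of the principal minors of order \(r-1\) of an orthogonal projector of rank \(r\). The expectation is thus at most \(r(p\eta)^d\). Substituting into~\eqref{eq:cs} and summing over \(\nu\) proves the upper bound.

\emph{Lower bounds.} Use a graded basis with \(N=1\). Then row \(j\) has level \(j-1\), and \(\beta_\ell\equiv1\). Choose labels \(s_0,\ldots,s_r\in\{0,\ldots,L-1\}\) with \(s_0=0\). For \(0\leq\ell<L\), put
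\[
g_{\pm\ell}(k)=
\begin{cases}\eta,&1\leq\ell\leq s_k,\\1,&\text{otherwise},\end{cases}
\qquad
\tau_{\pm\ell}(j)=\frac{g_\ell(j)}{g_\ell(j-1)}\quad(1\leq j\leq r),
\]
and \(\tau_{\pm\ell}(r+1)=1\). By Lemma~\ref{lem:minors}(iii), \(D(S)=\{1,\ldots,m(S)\}\). Writing \(m=m(S)\) and \(m'=m(S+j)\), we get
\[
\phi_\ell(j\mid S)=g_\ell(m')/g_\ell(m).
\]
As \(\ell\) varies, these numbers all lie in \(\{1,\eta\}\) or all lie in \(\{1/\eta,1\}\). Their average is strictly less than \(\eta\) times their minimum. Lemmas~\ref{lem:lift} and~\ref{lem:graded} give \(W_{r,p}(\eta)\geq\Sigma\) for every choice of labels.

At a noncritical step, \(m'=m\) and \(\bar\phi=1\). At a critical step, \(\bar\phi\geq1/p\) because \(\phi_0=1\), and \(\bar\phi\geq\eta/p\) if \(s_{m'}>s_m\). Along a sequence with \(h\) critical steps, let \(0=m_0<\cdots<m_h\) be the values taken by \(m(J_k)\). If \(s_{m_i}=i\bmod L\) for all \(i\), then
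\begin{equation}
\label{eq:cyclic}
\prod_{k=1}^r\bar\phi(j_k\mid J_{k-1})\geq p^{-h}\eta^{\,h-\lfloor h/L\rfloor}.
\end{equation}
The labels \(s_k=k\bmod L\) and the single sequence \((1,\ldots,r)\) give the lower bound in~\eqref{eq:degree}.

For~\eqref{eq:fixedgrowth}, draw \(s_1,\ldots,s_r\) independently and uniformly. For each sequence, the condition preceding~\eqref{eq:cyclic} holds with probability \(L^{-h}\). The mean of its product is therefore at least \((\eta^{1-1/L}/(Lp))^h\). By~\eqref{eq:count}, the mean of \(\Sigma\) is at least the right-hand side of~\eqref{eq:fixedgrowth}.
\end{proof}

\begin{remark}[Number of frequencies needed]
We have \(d=r\) exactly when \(p\geq2r\). Thus at least \(2r\) frequencies are necessary for Theorem~\ref{thm:sharp} to hold for all \(\eta\). For \(p=3\), the degree is \(\lceil r/2\rceil\). In that case, \eqref{eq:fixedgrowth} shows that the worst case still grows at least like \(r^{\sqrt\eta/6}\) for fixed \(\eta\).
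\end{remark}

\subsection{Large errors with high probability}

In the graded examples, the expectation is carried by rare index sets, so repeating T-ARP would remove the loss. The next construction has a smaller exponent, but polynomially many repetitions do not help. We have not optimized its constants, which are large.

\begin{theorem}[High-probability lower bound]
\label{thm:whp}
There are absolute constants \(c>0\), \(\eta_0\) and \(r_0\) with the following property. For all \(p\geq2\), \(\eta\geq\eta_0\) and \(r\geq r_0\), there is a real tensor with \(p\) frontal slices and an \(\eta\)-aligned leading basis of rank \(r\) such that some set of \(r\) indices has \(\Rint\leq2\), whereas the output of T-ARP satisfies
\[
\Prob\bigl(\Rproj(J)\geq r^{\,c\ln\eta-1}\bigr)\geq1-e^{-\sqrt r}.
\]
\end{theorem}

\begin{proof}
Let \(K=2^{42}\) and \(\eta_0=4K^2\). Let \(M\) be the largest integer with \((2K)^M\leq\sqrt r/8\). For suitable \(c\) and \(r_0\), we have \(M\geq2c\ln r\).

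\emph{One block.} Take disjoint groups of rows \(G_0,\ldots,G_M\) with \(|G_i|=K^i\), and call their union \(G\). For \(j\in G_i\), put
\[
\omega(j)=\eta^{-\lceil i/2\rceil},\qquad\omega'(j)=\eta^{-\lfloor i/2\rfloor}.
\]
Extend both weights additively to sets. Choose an integer \(q\geq0\) with \(p/4\leq2q+1\leq3p/4\). At the frequencies \(-q,\ldots,q\), use one real orthonormal basis of the hyperplane orthogonal to \((\sqrt{\omega(j)})_{j\in G}\). At all other frequencies, do the same with \(\omega'\). The block has rank \(|G|-1\leq2K^M\).

Let \(T=G\setminus S\) be nonempty. At a frequency of the first kind, the determinant formula for a rank-one update gives \(f_\ell(S)=\omega(T)/\omega(G)\). Hence
\begin{equation}
\label{eq:hyperplane}
a_\ell(j\mid S)=\frac{\omega(T-j)}{\omega(T)}=1-\frac{\omega(j)}{\omega(T)},\qquad j\in T.
\end{equation}
The same formula holds with \(\omega'\) at the other frequencies. Since \(\omega\leq\omega'\leq\eta\omega\), the two values are within a factor \(\eta\) of each other. The block is therefore \(\eta\)-aligned.

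Use the test vector \(u(j)=\sqrt{\omega(j)/\omega(G)}\). Exactly one row \(j^*\) is left unselected. The vector \(u_J\) is supported on \(j^*\) and satisfies \(u^Tu_J=1\), so
\[
\|u_J\|_2^2=\omega(G)/\omega(j^*).
\]
If \(j^*\in G_0\), this is at most \(\sum_{i\geq0}(K/\sqrt\eta)^i\leq2\). If \(j^*\in G_M\), it is at least \(\eta^{M/2}\).

\emph{The unselected row.} We claim that \(\Prob(j^*\in G_M)\geq2^{-M-1}\). Run the selection in continuous time, with row \(j\) selected at rate \(\bar a(j\mid S)\). The sequence of selections has the T-ARP law.

When \(G_i\) has \(s\geq1\) unselected rows, their total rate lies in \([s-1,s]\), by~\eqref{eq:hyperplane}. If \(s=1\) and \(G_{i+1}\) still has an unselected row, this rate is at least \(1/8\). Indeed, one of the two weights is constant on \(G_i\cup G_{i+1}\), so \(a_\ell\geq1/2\) on at least a quarter of the frequencies.

Let \(\xi_{i,s}\) be independent exponential variables of mean one. Realize the process by letting \(G_i\) pass from \(s\) to \(s-1\) unselected rows when the integral of its total rate, taken since it entered state \(s\), reaches \(\xi_{i,s}\). The selected row is uniform among the remaining rows of the group. Put
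\[
T_i^-=\sum_{s=1}^{K^i}\frac{\xi_{i,s}}s,
\qquad
T_i^+=8\xi_{i,1}+\sum_{s=2}^{K^i}\frac{\xi_{i,s}}{s-1}.
\]
The upper bound on the rates shows that \(G_i\) is not exhausted before time \(T_i^-\). If \(T_i^+<T_{i+1}^-\), the lower bounds then show that \(G_i\) is exhausted by time \(T_i^+\).

We have \(\E T_i^-\geq i\ln K\) and \(\E T_i^+\leq i\ln K+9\). The variances are at most \(2\) and \(66\). By Chebyshev's inequality, the event
\[
T_i^->i\ln K-3\quad\text{and}\quad T_i^+<i\ln K+26
\]
has probability at least \(1-2/9-66/289>1/2\). These \(M+1\) events are independent. Since \(\ln K>29\), together they imply \(T_i^+<T_{i+1}^-\) for all \(i<M\), and hence \(j^*\in G_M\). This proves the claim.

\emph{Many blocks.} Take the direct sum, at every frequency, of \(Z=2^{M+1}\lceil\sqrt r\,\rceil\) copies of the block. Its rank is at most
\[
2K^MZ\leq8(2K)^M\sqrt r\leq r.
\]
In particular, \(Z\leq r/2\). Add an identity block to reach rank \(r\). The value \(a_\ell(j\mid S)\) depends only on the selections in the block containing \(j\). Thus the basis is \(\eta\)-aligned, and the blocks evolve independently in continuous time.

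Concatenate the test vectors, divide by \(\sqrt Z\), and pad with zeros. For the resulting test vector, \(\|u_J\|_2^2\) is the average of the \(Z\) block values. It is at most \(2\) when \(G_0\) is omitted from every copy. Under T-ARP, some copy has \(j^*\in G_M\), except with probability at most \((1-2^{-M-1})^Z\leq e^{-\sqrt r}\). In that event,
\[
\|u_J\|_2^2\geq\eta^{M/2}/Z\geq2r^{\,c\ln\eta-1}.
\]
Apply Lemma~\ref{lem:lift} with \(\cU=\cV\) and \(y=u\), choosing \(\sigma\) so small that \(\Rproj(J)\geq\|u_J\|_2^2/2\) for every reachable \(J\) of size \(r\).
\end{proof}

\section{A fully enumerated example}
\label{sec:example}

For \(r=2\) and \(\gamma>1\), the construction of Theorem~\ref{thm:sharp} can be followed by hand. Omitting the frequency, the rows of~\eqref{eq:B} at levels \(0\), \(1\) and \(2\) are
\[
\sqrt{\tau(1)}\,\bigl(t^{w_1},\,t^{2w_1}\bigr),\qquad
\sqrt{\beta(j)}\,\bigl(1,\,\sqrt{\tau(j)}\,t^{w_j}\bigr),\qquad
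\sqrt{\beta(j)}\,\bigl(\sqrt{\tau(j)}\,t^{2w_j},\,1\bigr).
\]
Table~\ref{tab:example} lists all possible orders of levels. We write \(\delta=(\gamma-1)/(1-\alpha+\alpha N)\).

\begin{table}[ht]
\centering
\caption{Contributions to \(\E\Rint\) as \(t\to0\), for \(r=2\). In the last two lines, \(j\) is the selected row of level \(1\).}
\label{tab:example}
\begin{tabular}{lcc}
\toprule
Selected levels & Leading term of \(\Rint(J)\) & Total contribution\\
\midrule
\((1,1)\) or \((2,2)\) & \(1\) & \(0\)\\
\((1,2)\) or \((2,1)\) & \(1\) & \(1\)\\
\((0,2)\) or \((2,0)\) & \(t^{-2w_1}\) & \(\gamma\)\\
\((1,0)\) & \(t^{-2(w_1+w_j)}\) & \((\gamma+\delta)/2\)\\
\((0,1)\) & \(t^{-2(w_1+w_j)}\) & \(\gamma^2/2\)\\
\bottomrule
\end{tabular}
\end{table}

The contributions sum to \((1+\gamma)(1+\gamma/2)+\delta/2\), which tends to \(\Gamma_2(\eta)\) as \(\varepsilon\to0\). The last two lines describe the same index sets. In the order \((0,1)\), each step oversamples by the factor \(\gamma\), relative to frequency \(0\). In the order \((1,0)\), both rows become displaced at the second step, but that step oversamples only by \(\gamma+\delta\). This dependence on the order produces the term \(\gamma^2\) while keeping the alignment constant close to \(\gamma\).

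\section{Conclusion and future work}
\label{sec:conclusion}

The factor \(\Gamma_r(\eta)\) is the best bound on the expected squared error ratio of T-ARP that depends only on the rank and a uniform alignment constant. The same holds for t-DEIM and, when \(\theta>1\), for the product bound of the two-stage cross method. A better guarantee requires more information or a different algorithm. The number of frequencies is such information: it lowers the degree in \(\eta\) to exactly \(r-\lfloor r/L\rfloor\).

We leave three questions open. For fixed \(p\) and \(\eta\), the growth exponent in \(r\) lies between \(\eta^{1-1/L}/(Lp)\) and \(\eta\), and its value is unknown. For the median error and large \(\eta\), the corresponding gap is between order \(\log\eta\) and order \(\eta\). Finally, it remains to determine which nonconstant sequences \(\eta_1,\ldots,\eta_r\) make the step-dependent bound of~\cite{ALA} sharp.

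\end{document}
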